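\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathbb G}
\newcommand{\cR}{\mathcal R}
\newcommand{\var}{\mathrm{var}}
\newcommand{\SK}{\mathrm d_{\mathrm{SK}}}

\title{Asymptotics of convex $M$-estimation without normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In dimension two or more, limit theorems for minimizers of convex empirical risks start from a rate of convergence and a local expansion of the population risk. We prove an approximation theorem that needs neither. Take a square integrable convex loss and any convex constraint. If the population risk is differentiable on its compact set of minimizers and the score has an invertible covariance, then every empirical minimizer is asymptotically distributed as the minimizer of the population risk tilted by a Gaussian linear form. The approximation holds in Kolmogorov distance for the projections on all directions outside a set of vanishing measure, and exceptional directions do occur. It is informative even when no rescaling of the estimator has a non-trivial limit. It follows from a general inequality for minimizers of random convex functions, whose hypothesis involves only two deterministic points at a time. Without differentiability, we also obtain necessary and sufficient conditions for a rate and for a limit law, list all limit laws, and prove converses to theorems of Haberman and Brunel. The results extend to $U$-estimators, including overlapping medians of means with growing blocks.
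\end{abstract}

\section{Introduction}

\subsection{Preliminaries}

Let $X_1,X_2,\ldots$ be iid with law $P$ on a measurable space $E$. Let $\Theta_0\subseteq\R^d$ be open and convex, and let $\Theta\subseteq\Theta_0$ be closed and convex. A loss $\phi:E\times\Theta_0\to\R$, integrable in its first argument and convex in its second, defines the risks
$$\Phi(\theta)=\E[\phi(X_1,\theta)],\qquad \Phi_n(\theta)=\frac1n\sum_{i=1}^n\phi(X_i,\theta).$$
We write $\Theta^*$ for the set of minimizers of $\Phi$ on $\Theta$, and $\hat\theta_n$ for a minimizer of $\Phi_n$ on $\Theta$. The problem is to describe the law of $\hat\theta_n$ for large $n$.

Brunel \cite{Bru} finds the limit law of $\sqrt n(\hat\theta_n-\theta^*)$ when $\Phi$ has a positive definite Hessian $S$ at its minimizer $\theta^*$ and the projection onto $\Theta-\theta^*$, in the metric defined by $S$, is directionally differentiable at $-S^{-1}\nabla\Phi(\theta^*)$. Outside these conditions there may be no limit law to find, as in the following situations.
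\begin{enumerate}
\item The projection of a sample mean onto a planar convex set can converge at rate $n^{-1/2}$ with a rescaled law that keeps oscillating (Example~\ref{ex:mean}).
\item The error of a geometric median can be spread over so many orders of magnitude that no normalization is suitable, even along a subsequence (Example~\ref{ex:log}).
\item For a median of means with growing blocks and lattice data, the population risk changes with $n$ and is piecewise affine (Section~\ref{sec:U}).
\end{enumerate}

On the real line these difficulties are easy to get around. The smallest unconstrained minimizer satisfies $\hat\theta_n\le t$ exactly when the right derivative of $\Phi_n$ at $t$ is non-negative. The central limit theorem at the single point $t$ then approximates the distribution function of $\hat\theta_n$, whatever the shape of $\Phi$. There is no such identity in higher dimension. Our main result is that the conclusion survives in most directions.

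Let $T(v)$ be a minimizer of $\theta\mapsto\Phi(\theta)-v^\top\theta$ on $\Theta$, and let $Z$ be a centered Gaussian vector with the covariance of the score, which we assume invertible. With two moments, and one derivative of $\Phi$ on the compact set $\Theta^*$, we prove that
\begin{equation}\label{eq:main}
\int_{\mathbb S^{d-1}}\ \sup_{t\in\R}\Big|\PP\big(u^\top\hat\theta_n\le t\big)-\PP\big(u^\top T(Z/\sqrt n)\le t\big)\Big|\,\sigma(\mathrm du)\xrightarrow[n\to\infty]{}0,
\end{equation}
where $\sigma$ is the uniform probability on the sphere. Nothing is assumed on the curvature of $\Phi$, the boundary of $\Theta$, the entropy of the subgradients or the uniqueness of either minimizer. The left side of \eqref{eq:main} is unchanged if both vectors are recentered and multiplied by the same scalar. The statement therefore covers every location and every scale at once.

The method also settles the question raised at the beginning of \cite{Bru}, for square integrable losses with a non-degenerate score. A rescaled error $(\hat\theta_n-\theta^*)/r_n$ converges in distribution if and only if the rescaled convex conjugate of the constrained risk converges at the origin. The possible limits are exactly the images of Gaussian vectors under gradients of non-negative, homogeneous convex functions. This part requires no derivative of $\Phi$.

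\subsection{Related works}

The classical approach rescales the empirical risk and uses the fact that pointwise convergence of convex functions is locally uniform. It gives asymptotic normality under a quadratic expansion \cite{Hab,Nie,Pol,HP}, and other limits when the rescaled risk has some other limit \cite{Gey96,Kni}. Constraints are treated in \cite{KR,Gey94,Bru}, and coordinates with different rates in \cite{Rad}. These results give sufficient conditions, and each involves a normalization. Berry--Esseen bounds such as those of \cite{SZ} are much sharper than our finite sample estimate, but require smoothness and curvature.

The closest results are one dimensional. Smirnov \cite{Smi} determined the limit laws of sample quantiles and their domains of attraction. Ferger \cite{Fer} extended this theory to convex $M$- and $U$-estimators of a real parameter, using the identity recalled above. Theorems~\ref{thm:main} and~\ref{thm:iff} are multivariate, constrained counterparts of their results.

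Another route is to study the population gradient at $\hat\theta_n$, as is done for Fr\'echet means in \cite{Nak}. For a general convex loss, the obstacle is that empirical subdifferentials need not converge uniformly \cite{TR}. Areces, Duchi and Sommers \cite{ADS} obtain a population subgradient of order $\sqrt{d/n}$ by adding a random linear term to the empirical risk. Here the estimator is not modified.

Lemma~\ref{lem:sandwich} is related in spirit to the quantitative stability theory of Attouch and Wets \cite{AW}. Its particular feature is that all the error is placed in the argument of the conjugate function and none in its value, which makes it scale invariant. The idea that rates are governed by the sensitivity of the minimizer to small linear tilts appears in the local minimax theory of \cite{ZCDL}.

\subsection{Outline}

Section~\ref{sec:lemmas} contains three lemmas on convex functions. Section~\ref{sec:argmin} combines them into a general argmin theorem, which does not use independence. Section~\ref{sec:asymp} deals with $M$-estimators and Section~\ref{sec:U} with $U$-estimators. Two elementary lemmas and the proofs of the extensions are in the appendix.

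\subsection{Notation and standard definitions}

\begin{enumerate}
\item $B(v,\rho)$ is a closed Euclidean ball, $s_+=\max(s,0)$, and $C$ is a universal constant that may change between occurrences. We write $\G_nq=n^{-1/2}\sum_{i\le n}(q(X_i)-\E q(X_1))$.

\item Convex functions on a non-empty compact convex set $D$ are always real valued and continuous. A random convex function is one whose value at each point is a random variable. It is then jointly measurable.

\item The conjugate of a convex function $\Psi$ on $D$ is $\Psi^\star(v)=\max_{a\in D}\{v^\top a-\Psi(a)\}$. It is finite and convex on $\R^d$, and its subgradients at $v$ are the maximizers. The maximizer is thus unique for almost every $v$. For $F$ continuous on $\R^d$, we set
$$\overline F_\rho(v)=\max_{B(v,\rho)}F,\qquad \underline F_\rho(v)=\min_{B(v,\rho)}F.$$

\item Minimizers are chosen measurably, and otherwise arbitrarily. They take an arbitrary value when none exists. If $\Theta^*$ is non-empty and compact, then almost surely $\hat\theta_n$ exists for large $n$ and its distance to $\Theta^*$ tends to zero \cite[Theorems 1 and 4]{Bru}. The same holds for $T(v)$ as $v\to0$.

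\item For random vectors $X,Y$ in $\R^d$, the sliced Kolmogorov distance $\SK(X,Y)$ is the integral in \eqref{eq:main}, with $X,Y$ in place of $\hat\theta_n,T(Z/\sqrt n)$. If they are defined on the same space, we also set
$$\Delta(X,Y)=\int_{\mathbb S^{d-1}}\sup_{t\in\R}\PP\big(\mathbf 1\{u^\top X\le t\}\ne\mathbf 1\{u^\top Y\le t\}\big)\,\sigma(\mathrm du).$$
This measures how often a prescribed hyperplane separates $X$ from $Y$. It satisfies the triangle inequality, and $\SK(X,Y)\le\Delta(X,Y)\le\PP(X\ne Y)$. It is invariant under the maps $x\mapsto(x-b)/r$, $r>0$.
\end{enumerate}

\section{Key lemmas about random convex functions and their conjugates}\label{sec:lemmas}

\subsection{On pointwise control without a scale}

The first lemma turns a relative error bound at each fixed point into a global lower bound. Its constant depends on the dimension only, however flat or steep the function and however thin its domain.

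\begin{lemma}\label{lem:pos}
Let $H$ be a positive convex function and $\hat H$ a random convex function on a compact convex set $D\subseteq\R^d$. Then
$$\PP\big(\min_D\hat H\le0\big)\le 2\cdot128^d\,\sup_{a\in D}\PP\big(|\hat H(a)-H(a)|>H(a)/4\big).$$
\end{lemma}

\begin{proof}
Call the supremum $p$. The claim is clear if $D$ is a point. Otherwise, translate and multiply by a constant so that $\min_DH=H(0)=1$. We work in the linear span of $D$, with dimension $m$ and volume $|\cdot|$.

The set $S=\{H\le2\}$ is a convex body containing $0$. Let $\|\cdot\|_*$ be the norm with unit ball $S-S$, which contains $S$. If $H(a)\le4$, then $H(a/3)\le2$ by convexity, so $\|a\|_*\le3$. Set $Q=\{a\in D:\|a\|_*\le8\}$. The Rogers--Shephard inequality $|S-S|\le\binom{2m}{m}|S|$ \cite{RS} gives $|Q|\le32^m|S|$.

Let $N=\{a\in Q:|\hat H(a)-H(a)|>H(a)/4\}$ and $A=S\setminus N$. Then $\E|N|\le p|Q|$, and $\hat H\le5/2$ on $A$. Suppose that $\hat H(a_0)\le0$ for some $a_0\in D$. We claim that $|N|\ge4^{-m}|A|$, and we may assume that $A\neq\emptyset$.

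If $a_0\in Q$, the set $\frac34a_0+\frac14A$ lies in $Q$. On this set $\hat H\le5/8<3H/4$, so it lies in $N$.

If $a_0\notin Q$, a segment from a point of $A$ to $a_0$ contains a point $b$ with $\|b\|_*=8$, and $\hat H(b)\le5/2$. The set $\frac12b+\frac12A$ lies in $Q$, and its points have norm at least $7/2$. On this set $H>4$ and $\hat H\le5/2<3H/4$, so it lies in $N$.

The claim follows in both cases, and it gives $|S|\le|A|+|N|\le2\cdot4^m|N|$. By Markov's inequality this has probability at most $2\cdot4^m32^mp$.
\end{proof}

The next lemma replaces the usual passage from pointwise to uniform convergence. Its conclusion is preserved when both conjugates are divided by any positive number, which amounts to rescaling the parameter.

\begin{lemma}\label{lem:sandwich}
Let $\Psi$ be a convex function and $\hat\Psi$ a random convex function on a compact convex set $D\ni0$, with $\Psi(0)=\hat\Psi(0)=0$. Let $F$ and $\hat F$ be their conjugates. For $0<\rho\le R$, set
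$$p=\sup_{a\in D}\PP\Big(|\hat\Psi(a)-\Psi(a)|>\frac{\rho}{28}\Big(\|a\|+\frac{\Psi(a)_+}{R}\Big)\Big).$$
Then, with probability at least $1-(CR/\rho)^dp$,
\begin{equation}\label{eq:sandwich}
\underline F_\rho(v)\le\hat F(v)\le\overline F_\rho(v)\qquad\text{for all }v\in B(0,R).
\end{equation}
\end{lemma}

\begin{proof}
Note that $F\ge0$. Set $\varepsilon=\rho/4$, and let $\mathcal V\subseteq B(0,R+\varepsilon)$ be an $\varepsilon$-net of that ball with at most $(11R/\rho)^d$ points. Fix $w\in\mathcal V$, so that $\|w\|\le2R$.

\emph{Upper bound.} Let $t>\overline F_{2\varepsilon}(w)$. Define $H(a)=\Psi(a)-w^\top a+t$, and define $\hat H$ in the same way from $\hat\Psi$. Since $t>v^\top a-\Psi(a)$ for all $v\in B(w,2\varepsilon)$, we have $H(a)>2\varepsilon\|a\|$. Also $\Psi(a)_+\le H(a)+2R\|a\|$. Hence
$$\|a\|+\Psi(a)_+/R\le3\|a\|+H(a)/R\le7H(a)/\rho.$$
Lemma~\ref{lem:pos} gives $\PP(\hat F(w)\ge t)=\PP(\min\hat H\le0)\le2\cdot128^dp$. Letting $t$ decrease, we get
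\begin{equation}\label{eq:up}
\hat F(w)\le\overline F_{2\varepsilon}(w)
\end{equation}
outside an event of probability at most $2\cdot128^dp$.

\emph{Lower bound.} By the minimax theorem, there is a deterministic $a\in D$ such that
$$0\le\underline F_{2\varepsilon}(w)=w^\top a-2\varepsilon\|a\|-\Psi(a).$$
In particular $\Psi(a)_+\le2R\|a\|$. Outside an event of probability at most $p$, we thus have $\hat\Psi(a)\le\Psi(a)+\varepsilon\|a\|$, and then
\begin{equation}\label{eq:low}
\hat F(v)\ge v^\top a-\hat\Psi(a)\ge\underline F_{2\varepsilon}(w)\qquad\text{for all }v\in B(w,\varepsilon).
\end{equation}

\emph{Conclusion.} By a union bound, \eqref{eq:up} and \eqref{eq:low} hold for all $w\in\mathcal V$ with the stated probability. Let $\|v\|\le R$. Using \eqref{eq:low} at a net point within $\varepsilon$ of $v$ gives the first inequality of \eqref{eq:sandwich}. For each unit vector $u$, a net point $w$ within $\varepsilon$ of $v+\varepsilon u$ satisfies $u^\top(w-v)\ge0$ and $\|w-v\|\le2\varepsilon$. So $v$ is in the convex hull of $\mathcal V\cap B(v,2\varepsilon)$. The second inequality follows from \eqref{eq:up} and the convexity of $\hat F$.
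\end{proof}

\subsection{On the level sets of a convex function}

Inequality \eqref{eq:sandwich} does not say that $\hat F$ is close to $F$, because $F$ may change by an arbitrarily large factor on a ball of radius $\rho$. It does determine, for most pairs of points, at which of the two $\hat F$ is larger. The reason is that the sublevel sets of $F$ are convex and so have thin boundaries.

We use the following consequence of Ball's bound on Gaussian surface area \cite{Bal}. For every convex set $K\subseteq\R^d$ and $W\sim\mathcal N_d(0,I_d)$,
\begin{equation}\label{eq:ball}
\PP\big(\mathrm{dist}(W,\partial K)\le\varepsilon\big)\le Cd^{1/4}\varepsilon.
\end{equation}

\begin{lemma}\label{lem:level}
Let $Z$ have a density on $\R^d$, and let $W\sim\mathcal N_d(0,I_d)$ be independent of $Z$. Define
$$\kappa(\rho)=\inf_{0<\eta\le1}\Big\{\eta\sqrt d+\sup_F\PP\Big(W^\top\nabla F(Z)\le0,\ \overline F_{2\rho}(Z+\eta W)>\underline F_{2\rho}(Z)\Big)\Big\},$$
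where $F$ ranges over all convex functions $\R^d\to\R$. Then $\kappa(\rho)\to0$ as $\rho\to0$. If $Z\sim\mathcal N_d(0,I_d)$ and $\rho\le1$, then $\kappa(\rho)\le Cd^{3/8}\sqrt\rho$.
\end{lemma}

\begin{proof}
Set $V=Z+\eta W$. The event in the definition is contained in the union of
\begin{align*}
A_1&=\{W^\top\nabla F(Z)\le0,\ F(V)>F(Z)\},\\
A_2&=\{F(V)\le F(Z)<\overline F_{2\rho}(V)\},\\
A_3&=\{\underline F_{2\rho}(Z)<\overline F_{2\rho}(V)\le F(Z)\}.
\end{align*}
Given $W$, the values of $Z$ that realize $A_1$ meet each line parallel to $W$ in a set of diameter at most $\eta\|W\|$. Indeed, if $W^\top\nabla F(z+sW)\le0$ for some $s\ge\eta$, then $F(z+\eta W)\le F(z)$ by convexity.

On $A_2$, the point $V$ is within $2\rho$ of the boundary of the convex set $\{F\le F(Z)\}$, which depends on $Z$ only. On $A_3$, the point $Z$ is within $2\rho$ of the boundary of the convex set $\{F<\overline F_{2\rho}(V)\}$, which depends on $V$ only.

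Since $Z$ has a density, the first observation and Fubini's theorem give $\sup_F\PP(A_1)\to0$ as $\eta\to0$. Now fix $\eta$, so that $(Z,V)$ has a fixed density on $\R^{2d}$. On a bounded set, Lebesgue measure is at most a multiple of Gaussian measure. By \eqref{eq:ball} and Fubini's theorem, the sets of pairs that define $A_2$ and $A_3$ therefore meet any fixed ball in Lebesgue measure $O(\rho)$, uniformly in $F$. Hence $\sup_F\PP(A_2\cup A_3)\to0$ as $\rho\to0$. This proves the first claim.

If $Z$ is standard Gaussian, then $\PP(A_1)\le\eta\E\|W\|\le\eta\sqrt d$. The conditional laws of $V$ given $Z$ and of $Z$ given $V$ are isotropic Gaussian, with variance at least $\eta^2/2$. So $\PP(A_2\cup A_3)\le Cd^{1/4}\rho/\eta$ by \eqref{eq:ball}. Take $\eta=d^{-1/8}\sqrt\rho$.
\end{proof}

\section{An argmin theorem without normalization}\label{sec:argmin}

The following inequality is the basis of our approximation results.

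\begin{theorem}\label{thm:argmin}
Let $\Psi$ be a convex function and $f$ a random convex function on a compact convex set $D\subseteq\R^d$. Let $\xi$ and $Z$ be random vectors, where $Z$ has a density. The dependence between $f$, $\xi$ and $Z$ is arbitrary. Write
$$f(\theta)=\Psi(\theta)-\xi^\top\theta+\cR(\theta),\qquad p(\delta)=\sup_{a,b\in D}\PP\big(|\cR(a)-\cR(b)|>\delta\|a-b\|\big).$$
Let $\hat\theta$ minimize $f$, and let $Y$ minimize $\theta\mapsto\Psi(\theta)-Z^\top\theta$. Then, for $0<\rho\le1\le R$,
\begin{equation}\label{eq:argmin}
\Delta(\hat\theta,Y)^2\le8\Big\{\kappa(\rho)+\PP(\|Z\|>R)+\PP(\|\xi-Z\|>\rho)+(CR/\rho)^d\,p(\rho/28)\Big\},
\end{equation}
where $\kappa$ is defined in Lemma~\ref{lem:level} and depends only on the law of $Z$.
\end{theorem}

The supremum in $p(\delta)$ is outside the probability, and neither $\Psi$ nor $D$ appears in the constants.

\begin{proof}
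Let $\beta$ be the quantity in braces, and let $W\sim\mathcal N_d(0,I_d)$ be independent of everything else.

\emph{Step 1: hyperplanes through a fixed point.} We show that, for each $y\in D$,
\begin{equation}\label{eq:point}
\PP\big(W^\top Y\le W^\top y<W^\top\hat\theta\big)\le\beta.
\end{equation}
On $D-y$, consider the functions $a\mapsto\Psi(y+a)-\Psi(y)$ and $a\mapsto f(y+a)-f(y)+\xi^\top a$, with conjugates $F$ and $\hat F$. The two functions differ by $\cR(y+a)-\cR(y)$. Moreover $\hat\theta-y\in\partial\hat F(\xi)$, and $Y-y=\nabla F(Z)$ almost surely.

Fix $\eta\in(0,1]$. Consider the event on which $\|Z\|\le R$, $\|\xi-Z\|\le\rho$, $\eta\|W\|\le1$, and \eqref{eq:sandwich} holds on $B(0,3R)$. By Lemma~\ref{lem:sandwich} and Markov's inequality, its complement has probability at most $\beta-\kappa(\rho)+\eta\sqrt d$. On this event, if $W^\top(\hat\theta-y)>0$, then
$$\overline F_{2\rho}(Z+\eta W)\ge\hat F(\xi+\eta W)>\hat F(\xi)\ge\underline F_{2\rho}(Z),$$
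where the strict inequality is the subgradient inequality. If also $W^\top(Y-y)\le0$, the event of Lemma~\ref{lem:level} occurs. Taking the infimum over $\eta$ gives \eqref{eq:point}.

\emph{Step 2: all hyperplanes.} Let $(\hat\theta',Y')$ be an independent copy of $(\hat\theta,Y)$, and set
$$s(u)=\sup_t\PP(u^\top Y\le t<u^\top\hat\theta).$$
Suppose that $u^\top Y\le t<u^\top\hat\theta$ and $u^\top Y'\le t<u^\top\hat\theta'$. Then either $u^\top Y\le u^\top Y'<u^\top\hat\theta$, or the same holds with the two copies exchanged. Therefore
$$s(u)^2\le2\,\PP(u^\top Y\le u^\top Y'<u^\top\hat\theta).$$
Integrating over $u$ and applying \eqref{eq:point} conditionally on $Y'$ gives $\int s^2\,\mathrm d\sigma\le2\beta$. Finally,
$$\PP(u^\top\hat\theta\le t<u^\top Y)=\lim_{t'\downarrow t}\PP(u^\top\hat\theta\le t,\ u^\top Y\ge t')\le s(-u).$$
Hence $\Delta(\hat\theta,Y)\le2\int s\,\mathrm d\sigma\le2\sqrt{2\beta}$.
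\end{proof}

The asymptotic form below can be compared with the basic corollary of \cite{HP}. The fixed quadratic form used there is replaced with an arbitrary sequence of convex functions.

\begin{corollary}\label{cor:argmin}
For each $n$, let $f_n(\theta)=\Psi_n(\theta)-\xi_n^\top\theta+\cR_n(\theta)$ be as in Theorem~\ref{thm:argmin}, on a compact convex set $D_n\subseteq\R^d$. Assume the following:
\begin{itemize}
\item[(i)] $\xi_n$ converges in distribution to a vector $Z$ that has a density;
\item[(ii)] $\cR_n(a_n)-\cR_n(b_n)=o_\PP(\|a_n-b_n\|)$ for all deterministic sequences $a_n,b_n\in D_n$.
\end{itemize}
Let $\hat\theta_n$ minimize $f_n$, and let $T_n(v)$ minimize $\Psi_n(\theta)-v^\top\theta$. Then $\Delta(\hat\theta_n,T_n(Z_n))\to0$ whenever $Z_n=\xi_n+o_\PP(1)$. In particular, $\SK(\hat\theta_n,T_n(Z))\to0$.
\end{corollary}

\begin{proof}
On an enlarged probability space, there are vectors $Z_n'$ with the law of $Z$ such that $Z_n'=\xi_n+o_\PP(1)$. Assumption (ii) means that $p_n(\delta)\to0$ for each $\delta>0$. In \eqref{eq:argmin}, let $n\to\infty$, and then $\rho\to0$ and $R\to\infty$. This gives $\Delta(\hat\theta_n,T_n(Z_n'))\to0$, and the last claim. The same argument for the function $\Psi_n(\theta)-Z_n^\top\theta$, whose remainder is zero, gives $\Delta(T_n(Z_n),T_n(Z_n'))\to0$.
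\end{proof}

\section{Asymptotic distribution}\label{sec:asymp}

Fix $\theta^*\in\Theta^*$. We call \emph{score} a measurable map $g$ such that $g(x)$ is a subgradient of $\phi(x,\cdot)$ at $\theta^*$ and
\begin{equation}\label{eq:foc}
\E[g(X_1)]^\top(\theta-\theta^*)\ge0\qquad\text{for all }\theta\in\Theta.
\end{equation}
A score always exists. Indeed, some subgradient of $\Phi$ at $\theta^*$ satisfies this inequality, and every subgradient of $\Phi$ is the mean of a measurable subgradient of $\phi$ \cite{Ber}. If $\Phi$ is differentiable at a point, then so is $\phi(X_1,\cdot)$ almost surely \cite[Appendix A]{Bru}. When this happens at $\theta^*$, the score is the gradient of the loss. We set
$$\psi(x,\theta)=\phi(x,\theta)-\phi(x,\theta^*)-g(x)^\top(\theta-\theta^*)\ge0,\qquad \xi_n=-\G_ng,\qquad \Sigma=\var(g(X_1)),$$
and we let $Z\sim\mathcal N_d(0,\Sigma)$. In both theorems below, $g\in L^2(P)$ by Lemma~\ref{lem:lip}, so $\xi_n\to Z$ in distribution.

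\subsection{Differentiable case}

\begin{theorem}\label{thm:main}
Assume the following:
\begin{itemize}
\item[(i)] $\Theta^*$ is non-empty and compact, and $\Phi$ is differentiable at each of its points;
\item[(ii)] $\phi(\cdot,\theta)\in L^2(P)$ for all $\theta$ in a neighborhood of $\Theta^*$;
\item[(iii)] $\Sigma$ is invertible.
\end{itemize}
Then, for every choice of $\hat\theta_n$ and every sequence $Z_n=\xi_n+o_\PP(1)$,
$$\Delta\big(\hat\theta_n,T(Z_n/\sqrt n)\big)\xrightarrow[n\to\infty]{}0.$$
In particular, \eqref{eq:main} holds.
\end{theorem}

\begin{remark}[on the assumptions]\
\begin{itemize}
\item Assumption (ii) cannot be replaced with $g\in L^2(P)$. Let $X_1=(V,\epsilon)$, where $V$ has density $3v^2$ on $(0,1)$ and $\epsilon$ is an independent random sign. Let $\phi=(|\theta|-V)_+/(3V^2)+\epsilon\theta$. Then $\Phi(\theta)=\theta^2/2$ near $0$, and $g=\epsilon$. Yet $|\hat\theta_n|\ge\min_iV_i$ unless the signs sum to zero, and this minimum is of order $n^{-1/3}$. Square integrability at nearby points is also used in the proof of \cite[Theorem 7]{Bru}, and we read it as part of that statement.
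\item Independence is only used for consistency, for the convergence of $\xi_n$, and for the bound $\var(\G_nq)\le\E q^2$. The proof applies to any stationary ergodic sequence for which this bound holds up to a constant and $\xi_n$ has a limit with a density.
\end{itemize}
\end{remark}

\begin{remark}[on the conclusion]
The theorem contains a Bahadur representation for every normalization. Suppose that one of $(\hat\theta_n-b_n)/r_n$ and $(T(Z_n/\sqrt n)-b_n)/r_n$ is tight, for some deterministic $b_n\in\R^d$ and $r_n>0$. Then $\hat\theta_n=T(Z_n/\sqrt n)+o_\PP(r_n)$ by Lemma~\ref{lem:delta}. Since $Z_n$ can be taken exactly Gaussian, questions about such limit laws become questions about the deterministic map $T$.
\end{remark}

\begin{example}[Constrained mean]\label{ex:mean}
Let $X_1\in\R^d$ have mean $\mu$ and invertible covariance $\Sigma$. For the loss $\|\theta\|^2/2-x^\top\theta$, the estimator is the projection $\pi_\Theta(\bar X_n)$ and the remainder vanishes. Corollary~\ref{cor:argmin} allows the constraint to vary with $n$. After intersecting $\Theta$ with $B(\pi_\Theta(\mu),1)$, it gives
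$$\sup_\Theta\ \SK\big(\pi_\Theta(\bar X_n),\pi_\Theta(\mu+Z/\sqrt n)\big)\xrightarrow[n\to\infty]{}0,$$
where the supremum is over all non-empty closed convex sets. This includes sets whose projection is not directionally differentiable at $\mu$ \cite{Sha}. For those, $\sqrt n(\hat\theta_n-\theta^*)$ is tight but has no limit, by Corollary~\ref{cor:converse}.
\end{example}

\begin{example}[A geometric median with no rate]\label{ex:log}
Let $d\ge2$, $\Theta=\R^d$ and $\phi(x,\theta)=\|x-\theta\|$. Let $X_1$ be rotation invariant, with $\PP(\|X_1\|\le r)=1/\log(1/r)$ for $r\le1/e$. Then $\theta^*=0$ and $\Sigma=I_d/d$. Given $\|X_1\|=s$, the mean radial derivative of the loss at radius $r$ lies in $[0,1]$, tends to $1$ as $s/r\to0$, and is at most $2r/s$. Hence $\|\nabla\Phi(\theta)\|\sim1/\log(1/\|\theta\|)$ as $\theta\to0$, and $\log\|T(v)\|\sim-1/\|v\|$ as $v\to0$. Projecting on an independent uniform direction changes the logarithm of a norm by $O_\PP(1)$. So \eqref{eq:main} gives
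$$n^{-1/2}\log\|\hat\theta_n\|\xrightarrow[n\to\infty]{}-1/\|Z\|$$
in distribution. For every sequence $r_n$, the ratio $\|\hat\theta_n\|/r_n$ therefore leaves each compact subset of $(0,\infty)$ in probability.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $s_n\to0$ so slowly that $\hat\theta_n$ and $T(Z_n/\sqrt n)$ belong to
$$D_n=\{\theta\in\Theta:\mathrm{dist}(\theta,\Theta^*)\le s_n\}$$
with probability tending to one. After a modification on events of vanishing probability, they are minimizers over $D_n$. We apply Corollary~\ref{cor:argmin} with $f_n=\sqrt n\,\Phi_n$ and $\Psi_n=\sqrt n\,\Phi$. For $a_n\ne b_n$ in $D_n$,
$$\frac{\cR_n(a_n)-\cR_n(b_n)}{\|a_n-b_n\|}=\G_nq_n,\qquad q_n=\frac{\psi(\cdot,a_n)-\psi(\cdot,b_n)}{\|a_n-b_n\|}.$$
It suffices to show that $\E q_n^2\to0$. Arguing along subsequences, we may assume that $a_n\to a\in\Theta^*$ and $b_n\to b\in\Theta^*$. We have
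$$0=\Phi(a)-\Phi(\theta^*)=\E\psi(X_1,a)+\E[g(X_1)]^\top(a-\theta^*),$$
and both terms on the right are non-negative. So $\psi(X_1,a)=0$ almost surely. The function $\psi(X_1,\cdot)$ is non-negative and almost surely differentiable at $a$, so its gradient there is zero. The same holds at $b$. Its subgradients at $a_n$ and $b_n$ then tend to zero almost surely \cite[Theorem 24.5]{Roc}. The larger of their norms bounds $|q_n(X_1)|$, so $q_n(X_1)\to0$ almost surely. By Lemma~\ref{lem:lip}, $|q_n|\le2M$ for large $n$, with $M\in L^2(P)$. Dominated convergence completes the proof.
\end{proof}

The integral over directions in \eqref{eq:main} cannot be replaced with a supremum.

\begin{proposition}\label{prop:counter}
There is an unconstrained problem in $\R^2$ that satisfies the assumptions of Theorem~\ref{thm:main}, has a strictly convex $C^1$ loss, and for which
$$\PP(e_1^\top\hat\theta_n>0)\to1/2,\qquad \PP\big(e_1^\top T(Z/\sqrt n)>0\big)\to1.$$
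\end{proposition}

\begin{proof}
The set $Q=\{j/n:n\ge1,\ j\in\mathbb Z,\ |j|\le n^{3/4}\}$ is countable and compact. Choose smooth functions $s_k:\R\to[0,1]$ with compact support in $\R\setminus Q$, such that the sets $\{s_k=1\}$ cover $\R\setminus Q$. Let $\chi$ be smooth and convex, zero on $(-\infty,0]$, with $0<\chi'\le1$ on $(0,\infty)$. Choose $\varepsilon_k>0$ with $\sum_k\varepsilon_k(1+\|s_k'\|_\infty+\|s_k''\|_\infty)\le1/2$, and set
$$G_0(v)=v_2^2+\sum_k\varepsilon_k\,\chi\big(v_1+2s_k(v_2)-1\big).$$
This function is $C^1$. The Hessian of the $k$th term is at least $-2\varepsilon_k\|s_k''\|_\infty e_2e_2^\top$, so $G_0(v)-v_2^2/2$ is convex. For $|v_1|<1$, the derivative $\partial_1G_0(v)$ is zero if $v_2\in Q$ and positive otherwise.

Let $Z\sim\mathcal N_2(0,I_2)$. There is a positive sequence $c_n$, strictly decreasing to $0$, such that $\PP(\partial_1G_0(Z/\sqrt n)>c_n)\to1$. Let $A$ be an even $C^1$ function whose derivative is strictly increasing and unbounded, with $A'(n^{-1/4})=c_n$. Then $G(v)=G_0(v)+A(v_1)$ is $C^1$, strictly convex and superlinear, and $\nabla G(0)=0$. Its Legendre transform $G^\star$ is finite, $C^1$ and strictly convex.

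Take $\phi(x,\theta)=G^\star(\theta)-x^\top\theta$, with $X_1$ uniform on $\{-1,1\}^2$. Then $\Sigma=I_2$, $T=\nabla G$ and $\hat\theta_n=\nabla G(\bar X_n)$. With probability tending to one, $\bar X_{n,2}\in Q$ and $e_1^\top\hat\theta_n=A'(\bar X_{n,1})$, which gives the first limit. The second holds because $|A'(Z_1/\sqrt n)|\le c_n$ with probability tending to one.
\end{proof}

Theorem~\ref{thm:argmin} also gives a finite sample bound. It is polynomial in the dimension and involves neither the curvature of $\Phi$ nor the shape of $\Theta$. The proof is in Appendix~\ref{app:finite}.

\begin{proposition}\label{prop:finite}
Assume that $\Sigma=I_d$ and $\|g-\E g\|\le L$. Let $D\subseteq\Theta$ be compact and convex. Assume that, for all $a\ne b$ in $D$, the variable $(\psi(X_1,a)-\psi(X_1,b))/\|a-b\|$ has variance at most $\omega^2$ and stays within $L$ of its mean. If $\hat\theta_n$ and $T$ are computed over $D$, then for all $n\ge2$,
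$$\SK\big(\hat\theta_n,T(Z/\sqrt n)\big)\le C\Big(d^{5/4}\omega\sqrt{\log n}+\frac{d^{7/4}L\log n}{\sqrt n}\Big)^{1/5}.$$
For the minimizers over $\Theta$, add the probabilities that they fail to exist or to belong to $D$.
\end{proposition}

\subsection{General case: necessary and sufficient conditions}

We now assume that $\Theta^*=\{\theta^*\}$, and we drop differentiability. Define
$$\Lambda(v)=\sup_{\theta\in\Theta}\big\{v^\top(\theta-\theta^*)-\Phi(\theta)+\Phi(\theta^*)\big\}.$$
This function is convex, non-negative and finite near $0$, and $\Lambda(0)=0$.

\begin{theorem}\label{thm:iff}
Assume that $\phi(\cdot,\theta)\in L^2(P)$ for all $\theta$ near $\theta^*$, and that some score has an invertible covariance $\Sigma$. Let $r_n>0$ and $F_n(z)=\sqrt n\,\Lambda(z/\sqrt n)/r_n$.
\begin{itemize}
\item[(a)] $(\hat\theta_n-\theta^*)/r_n$ is tight if and only if $\limsup_nF_n(z)<\infty$ for all $z$.
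\item[(b)] $(\hat\theta_n-\theta^*)/r_n$ converges in distribution if and only if $F_n(z)$ has a finite limit $F(z)$ for all $z$. The limit is then $\nabla F(Z)$.
\item[(c)] If this $F$ is not identically zero, it is positively homogeneous of some degree $\alpha\ge1$, and $r_n$ is regularly varying with index $(1-\alpha)/2$. Every non-negative convex $F:\R^d\to\R$ that is homogeneous of degree $\alpha\ge1$ occurs, with every invertible $\Sigma$.
\end{itemize}
\end{theorem}

For $d=1$, part (c) gives the four types of \cite{Smi,Fer}. The theorem also shows that the sufficient conditions of \cite{Hab} and \cite{Bru} are necessary.

\begin{corollary}\label{cor:converse}
Under the assumptions of Theorem~\ref{thm:iff}, the following hold.
\begin{itemize}
\item[(a)] $\sqrt n(\hat\theta_n-\theta^*)$ has a non-degenerate Gaussian limit if and only if $\theta^*$ is interior to $\Theta$ and $\Phi(\theta^*+a)=\Phi(\theta^*)+\frac12a^\top Sa+o(\|a\|^2)$ for some positive definite $S$.
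\item[(b)] Suppose that $\Phi$ has a second order expansion at $\theta^*$ with positive definite Hessian $S$. Let $\pi$ be the projection onto $\Theta-\theta^*$ for the norm $(a^\top Sa)^{1/2}$. Then $\sqrt n(\hat\theta_n-\theta^*)$ converges in distribution if and only if $\pi$ has directional derivatives at $-S^{-1}\nabla\Phi(\theta^*)$.
\end{itemize}
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Take $\theta^*=0$, and let $D=\Theta\cap B(0,r)$ with $r$ from Lemma~\ref{lem:lip}. By convexity and uniqueness of the minimizer, $\Phi(a)-\Phi(0)\ge c\|a\|$ on $\Theta\setminus D$ for some $c>0$. So replacing $\Theta$ with $D$ does not change $\Lambda$ near $0$. By consistency, we may assume that $\Theta=D$.

\emph{Step 1: comparison of the conjugates.} Set
$$\Psi_n(a)=\sqrt n(\Phi(a)-\Phi(0)),\qquad \hat\Psi_n(a)=\sqrt n(\Phi_n(a)-\Phi_n(0))+\xi_n^\top a.$$
Then $\hat\Psi_n(a)-\Psi_n(a)=\G_n\psi(\cdot,a)$. By \eqref{eq:foc} and $\psi\ge0$, we have $\hat\Psi_n\ge0$ and $\Psi_n(a)\ge\sqrt n\,\E\psi(X_1,a)$. Also $\psi(\cdot,a)\le2M\|a\|$. Splitting according to whether $M\le n^{1/4}$ gives
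$$\E\psi(X_1,a)^2\le2n^{-1/4}\|a\|\Psi_n(a)+4\|a\|^2\,\E\big[M^2\mathbf 1\{M>n^{1/4}\}\big]\le\varepsilon_n\big(\|a\|+\Psi_n(a)\big)^2,$$
where $\varepsilon_n\to0$ does not depend on $a$. By Chebyshev's inequality, Lemma~\ref{lem:sandwich} applies with $p\to0$.

Now $F_n=\Psi_n^\star/r_n$, and we set $\hat F_n=\hat\Psi_n^\star/r_n$. For all fixed $0<\rho\le R$, with probability tending to one,
\begin{equation}\label{eq:Fn}
\min_{B(v,\rho)}F_n\le\hat F_n(v)\le\max_{B(v,\rho)}F_n\qquad\text{for all }v\in B(0,R).
\end{equation}
Moreover $\hat F_n(0)=0$ and $\hat\theta_n/r_n\in\partial\hat F_n(\xi_n)$.

\emph{Step 2: sufficiency.} Suppose that $F_n\to F$ pointwise along a subsequence, with $F$ finite. The convergence is locally uniform \cite[Theorem 10.8]{Roc}. By \eqref{eq:Fn}, $\hat F_n\to F$ locally uniformly in probability. Take $Z_n=\xi_n+o_\PP(1)$ with the law of $Z$. For a vector $e$ and $\eta>0$,
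$$\frac{e^\top\hat\theta_n}{r_n}\le\frac{\hat F_n(\xi_n+\eta e)-\hat F_n(\xi_n)}{\eta}=\frac{F(Z_n+\eta e)-F(Z_n)}{\eta}+o_\PP(1).$$
As $\eta\to0$, the last quotient tends to $e^\top\nabla F(Z_n)$ in probability, uniformly in $n$, because $F$ is almost surely differentiable at $Z$. Taking $e=\pm e_1,\ldots,\pm e_d$ gives $\hat\theta_n/r_n=\nabla F(Z_n)+o_\PP(1)$ along the subsequence. This proves sufficiency in (b). It also proves sufficiency in (a), since a pointwise bounded sequence of convex functions has a convergent subsequence \cite[Theorem 10.9]{Roc}.

\emph{Step 3: necessity.} Suppose that $\hat\theta_n/r_n$ is tight. The subgradient inequality gives $\hat F_n(\xi_n)\le\xi_n^\top\hat\theta_n/r_n$. By \eqref{eq:Fn}, $\min_{B(\xi_n,1)}F_n=O_\PP(1)$. For each $w$, $\PP(\xi_n\in B(w,1))$ has a positive limit, so the deterministic sequence $\min_{B(w,2)}F_n$ is bounded.

Fix $z$, and pick a minimizer of $F_n$ in each ball $B(z+2e,2)$, $e\in\{-1,1\}^d$. This gives one point in each closed orthant with vertex $z$, so $z$ is in their convex hull. Hence $F_n(z)$ is bounded, which proves (a).

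Suppose now that $\hat\theta_n/r_n$ converges to a law $\nu$. By Step 2, every subsequential limit $F$ of $F_n$ satisfies $\nabla F(Z)\sim\nu$. McCann's theorem \cite{McC} states that two gradients of convex functions that map a given absolutely continuous law to the same law agree almost everywhere for the former. Since $Z$ has a positive density and $F(0)=0$, the limit $F$ is unique. This proves (b).

\emph{Step 4: the possible limits.} Let $F(z_0)>0$. Taking $n=\lfloor s^{-2}\rfloor$ and using locally uniform convergence, we get
$$\frac{\Lambda(sz)}{\Lambda(sz_0)}=\frac{F_n(s\sqrt n\,z)}{F_n(s\sqrt n\,z_0)}\xrightarrow[s\downarrow0]{}\frac{F(z)}{F(z_0)}.$$
For $c>0$, factor $\Lambda(csz)/\Lambda(sz_0)$ through $\Lambda(csz_0)$. This gives $F(cz)=m(c)F(z)$, with $m(c)=F(cz_0)/F(z_0)$. The function $m$ is continuous and multiplicative, so $m(c)=c^\alpha$. It is convex and vanishes at $0$, so $\alpha\ge1$. Thus $s\mapsto\Lambda(sz_0)$ is regularly varying with index $\alpha$. The claim on $r_n$ follows from $r_n\sim\sqrt n\,\Lambda(z_0/\sqrt n)/F(z_0)$.

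Conversely, let $F$ and $\Sigma$ be given. If $\alpha>1$, set $G=F+\|\cdot\|^{\alpha+1}$ and $r_n=n^{(1-\alpha)/2}$. If $\alpha=1$, set
$$G(v)=\|v\|^2+\int_0^{F(v)}\frac{\mathrm dt}{\log(e+1/t)},\qquad r_n=\frac2{\log n}.$$
In both cases $G$ is convex and superlinear, and $\nabla G(0)=0$. Take the unconstrained loss $G^\star(\theta)-x^\top\theta$ with $X_1\sim\mathcal N_d(0,\Sigma)$. Then $\Theta^*=\{0\}$, the map $g(x)=-x$ is a score, $\Lambda=G$ and $F_n\to F$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:converse}]
Take $r_n=n^{-1/2}$, so that $F_n=n\Lambda(\cdot/\sqrt n)$.

(a) Every non-degenerate Gaussian law is the law of $b+S^{-1}Z$ for some $b$ and some positive definite $S$. By McCann's theorem, $\nabla F(Z)$ has this law exactly when $F(z)=b^\top z+\frac12z^\top S^{-1}z$, and $F\ge0$ forces $b=0$. The function $F_n$ is the Legendre transform of the function equal to $n(\Phi(\theta^*+t/\sqrt n)-\Phi(\theta^*))$ on $\sqrt n(\Theta-\theta^*)$ and to $+\infty$ elsewhere. The Legendre transform preserves epi-convergence of proper closed convex functions, and epi-convergence to a finite convex limit is the same as locally uniform convergence \cite[Theorems 11.34 and 7.17]{RW}. So $F_n\to F$ if and only if the rescaled risks converge locally uniformly to $\frac12t^\top St$. This is the stated condition.

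(b) Define $\Lambda_0$ like $\Lambda$, with $\Phi$ replaced with its second order Taylor polynomial. By \eqref{eq:foc}, both functions grow at least quadratically on $\Theta$ near $\theta^*$. The maximizers in both definitions are thus within $O(\|v\|)$ of $\theta^*$, which gives $\Lambda(v)-\Lambda_0(v)=o(\|v\|^2)$. Completing the square gives
$$\nabla\Lambda_0(v)=\pi\big(S^{-1}v-S^{-1}\nabla\Phi(\theta^*)\big).$$
This map is Lipschitz and vanishes at $0$. By the Arzel\`a--Ascoli theorem, $n\Lambda_0(\cdot/\sqrt n)$ converges pointwise if and only if $\sqrt n\,\nabla\Lambda_0(\cdot/\sqrt n)$ does. For a Lipschitz map, convergence of the difference quotients along $n^{-1/2}$ is equivalent to directional differentiability.
\end{proof}

\section{Extension: convex $U$-estimation}\label{sec:U}

Let the loss $\phi(x_1,\ldots,x_k,\theta)$ now be symmetric in $k$ observations. The empirical risk $\Phi_n$ is its average over all subsets of size $k$ of the sample, and $\Phi=\E\Phi_n$. Scores are defined as before. The two theorems of this section are proved in Appendix~\ref{app:U}.

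\begin{theorem}\label{thm:Ufixed}
For fixed $k$, Theorems~\ref{thm:main} and~\ref{thm:iff} and Corollary~\ref{cor:converse} hold with $L^2(P^{\otimes k})$ in place of $L^2(P)$, with $\xi_n=-k\G_n\bar g$ and with $\Sigma=k^2\var(\bar g(X_1))$, where $\bar g(x)=\E g(x,X_2,\ldots,X_k)$.
\end{theorem}

Growing orders, and medians of means in particular, are left open in \cite{Bru}. Deviation bounds for such estimators are given in \cite{Min} on the real line and in \cite{MY} for half-space depth. The next theorem gives the asymptotic law under any convex constraint that contains the mean.

\begin{theorem}\label{thm:Ugrow}
Let $X_1\in\R^d$ have mean $\mu\in\Theta$ and invertible covariance $\Gamma$. Let $\ell:\R^d\to\R$ be convex, Lipschitz, even and coercive, and set
$$\phi(x_1,\ldots,x_k,\theta)=\ell\Big(\sqrt k\Big(\frac{x_1+\cdots+x_k}{k}-\theta\Big)\Big).$$
Write $T_k$ for the map $T$ associated with this loss. Let $N\sim\mathcal N_d(0,\Gamma)$, and let $H$ be the Hessian of $\vartheta\mapsto\E\ell(N-\vartheta)$ at $0$. If $k\to\infty$ and $k/n\to0$, then
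$$\Delta\big(\hat\theta_n,T_k(kH(\bar X_n-\mu))\big)\to0\qquad\text{and}\qquad\SK\big(\hat\theta_n,T_k(kHN/\sqrt n)\big)\to0.$$
\end{theorem}

The choice $\ell=\|\cdot\|$ gives the geometric median of overlapping means. No density is required. For instance, with integer valued data on the real line and no constraint, the approximating law is carried by $k^{-1}\mathbb Z$. This grid is visible at scale $n^{-1/2}$ when $k=O(\sqrt n)$ and invisible when $k\gg\sqrt n$. The theorem covers both regimes.

\section{Conclusion and future directions}

Under the assumptions of Theorem~\ref{thm:main}, a convex $M$-estimator behaves like the minimizer of a randomly tilted population risk, at all scales and in most directions. Rates and limit laws are read from the conjugate of the constrained risk near the origin.

Several questions remain. When coordinates converge at different rates, the faster ones can correspond to exceptional directions, about which \eqref{eq:main} says nothing. Proposition~\ref{prop:counter} shows that they require further assumptions. We have not treated singular score covariances or convergence of moments. Finally, we do not expect the exponents in Proposition~\ref{prop:finite} to be sharp, and the best rate that holds uniformly over all convex risks is unknown to us.

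\appendix

\section{Two elementary lemmas}

\begin{lemma}\label{lem:lip}
Let $K\subseteq\Theta_0$ be non-empty, compact and convex, and assume that $\phi(\cdot,\theta)\in L^2(P)$ on a neighborhood of $K$. Then there are $r>0$ and $M\in L^2(P)$ such that $\phi(x,\cdot)$ is $M(x)$-Lipschitz on $K+B(0,r)$.
\end{lemma}

\begin{proof}
For small $r$, the neighborhood contains a polytope $K'\supseteq K+B(0,2r)$. On $K'$, the function $\phi(x,\cdot)$ is bounded above by its maximum $m(x)$ over the vertices, and $m\in L^2(P)$. Fix $\theta_0\in K$ and $c>0$ such that $\theta_0-c(\theta-\theta_0)\in K'$ for all $\theta\in K'$. Convexity gives $\phi(x,\theta)\ge\phi(x,\theta_0)-(m(x)-\phi(x,\theta_0))/c$ on $K'$. So the oscillation of $\phi(x,\cdot)$ on $K'$ is square integrable. This oscillation, divided by $r$, bounds all subgradients on $K+B(0,r)$.
\end{proof}

\begin{lemma}\label{lem:delta}
If $\Delta(Y_n,Y_n')\to0$ and $(Y_n-b_n)/r_n$ is tight, then $Y_n-Y_n'=o_\PP(r_n)$.
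\end{lemma}

\begin{proof}
By invariance, take $b_n=0$ and $r_n=1$. Every subsequence has a further subsequence along which the integrand of $\Delta$ tends to zero for almost every $u$, and hence for all vectors $u$ of some basis. Fix such a $u$, and $A,\varepsilon>0$. If $|u^\top Y_n|\le A$ and $|u^\top(Y_n-Y_n')|>\varepsilon$, then the two indicators differ at some $t$ in the finite set $\varepsilon\mathbb Z\cap[-A-\varepsilon,A+\varepsilon]$. This has vanishing probability. Let $A\to\infty$.
\end{proof}

\section{Proof of Proposition~\ref{prop:finite}}\label{app:finite}

Set $\rho_0=\omega\sqrt{d\log n}+Ld\log n/\sqrt n$ and $\varepsilon=d^{3/4}\rho_0$. We must prove the bound $C\varepsilon^{1/5}$, so we may assume that $\varepsilon$ is below a small universal constant. Since $L\ge\sqrt d$, we then have $d\le n$ and $\rho_0\ge1/(2n)$.

Apply Theorem~\ref{thm:argmin} with $f=\sqrt n\,\Phi_n$, $\Psi=\sqrt n\,\Phi$, $\xi=\xi_n$, $R=n$ and $\rho=\varepsilon^{-1/5}\rho_0=d^{-3/4}\varepsilon^{4/5}$. We bound the four terms in \eqref{eq:argmin}.

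First, $\kappa(\rho)\le C\varepsilon^{2/5}$ by Lemma~\ref{lem:level}. Second, $\PP(\|Z\|>n)\le1/n$. Third, by \cite{Zha}, a normalized sum of $n$ iid centered vectors bounded by $L$ is within $5L\sqrt d(1+\log n)/\sqrt n$ of the matching Gaussian vector in quadratic Wasserstein distance. We may therefore couple $Z$ with $\xi_n$ so that $\PP(\|\xi_n-Z\|>\rho)\le C\rho_0^2/\rho^2=C\varepsilon^{2/5}$. Fourth, Bernstein's inequality gives $p(\rho/28)\le2\exp(-\varepsilon^{-1/5}d\log n/C)$, while $(CR/\rho)^d\le n^{Cd}$. For small $\varepsilon$, their product is at most $1/n$.

Since $1/n\le C\varepsilon^{2/5}$, we obtain $\Delta^2\le C\varepsilon^{2/5}$. \qed

\section{Proofs for $U$-estimators}\label{app:U}

Let $U_nq$ be the $U$-statistic with symmetric kernel $q\in L^2(P^{\otimes k})$, and let $\bar q(x)=\E q(x,X_2,\ldots,X_k)$. If $\sigma_j^2$ is the variance of the $j$th Hoeffding component of $q$ \cite{Hoe}, then
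$$\var(q)=\sum_{j=1}^k\binom kj\sigma_j^2,\qquad \var(U_nq)=\sum_{j=1}^k\binom kj^2\binom nj^{-1}\sigma_j^2.$$
Since $\binom kj/\binom nj\le(k/n)^j$, it follows that
\begin{equation}\label{eq:hoeff}
k\var(\bar q)\le\var(q),\qquad\var(U_nq)\le\frac kn\var(q),\qquad\var\Big(U_nq-\frac k{\sqrt n}\G_n\bar q\Big)\le\frac{k^2}{n^2}\var(q).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:Ufixed}]
Consistency holds for $U$-estimators \cite[Section 5]{Bru}. In the proofs of Section~\ref{sec:asymp}, replace $\G_nq$ with $\sqrt n(U_nq-\E q)$ throughout. By \eqref{eq:hoeff}, its variance is at most $k\E q^2$, and $-\sqrt n(U_ng-\E g)=-k\G_n\bar g+o_\PP(1)$ converges to $\mathcal N_d(0,\Sigma)$. No other probabilistic property of $\G_n$ was used. For the examples in Step 4, replace $x$ with the average of the $k$ observations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Ugrow}]
Take $\mu=0$, and use the parameter $\vartheta=\sqrt k\,\theta\in\sqrt k\,\Theta$. With $S_k=k^{-1/2}(X_1+\cdots+X_k)$, the kernel is $\ell(S_k-\vartheta)$.

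Gaussian integration by parts gives $H=\Gamma^{-1}\E[N\nabla\ell(N)^\top]$. This matrix is positive definite. Indeed, it is the integral of a positive density against the distributional Hessian of $\ell$, so $u^\top Hu=0$ with $u\ne0$ would make $\ell$ affine in direction $u$, contradicting coercivity. The even convex function $\E\ell(N-\cdot)$ is thus uniquely minimized at $0$.

By the central limit theorem and \eqref{eq:hoeff}, both $\Phi$ and $\Phi_n$ converge to this function pointwise in probability, and hence locally uniformly in probability. The point $0$ is feasible, and the tilts have size $O_\PP(\sqrt{k/n})$ in the parameter $\vartheta$. So, with probability tending to one, all the minimizers in the statement lie in $D_n=\sqrt k\,\Theta\cap B(0,s_n)$, for some $s_n\to0$.

We apply Corollary~\ref{cor:argmin} with $f_n=\sqrt{n/k}\,\Phi_n$, $\Psi_n=\sqrt{n/k}\,\Phi$ and $\xi_n=\sqrt n\,H\bar X_n$. Let $a_n\ne b_n$ be in $D_n$. We may assume that $u_n=(a_n-b_n)/\|a_n-b_n\|$ converges to some $u$. The functions
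$$q_n(s)=\frac{\ell(s-a_n)-\ell(s-b_n)}{\|a_n-b_n\|}$$
are uniformly bounded. Moreover $q_n(y_n)\to q(y):=-u^\top\nabla\ell(y)$ whenever $y_n\to y$ and $\ell$ is differentiable at $y$.

For a bounded function $h$, set $\Pi_kh(x)=\sqrt k\,(\E[h(S_k)\mid X_1=x]-\E h(S_k))$. By the last bound in \eqref{eq:hoeff} and $k/n\to0$,
$$\frac{\cR_n(a_n)-\cR_n(b_n)}{\|a_n-b_n\|}=\G_n(\Pi_kq_n)+u_n^\top\xi_n+o_\PP(1).$$
It remains to show that $\Pi_kq_n$ converges in $L^2(P)$ to $x\mapsto-u^\top Hx$.

Let $\varepsilon>0$, and choose a smooth compactly supported $h$ with $\|q(N)-h(N)\|_{L^2}\le\varepsilon$. By the first bound in \eqref{eq:hoeff} and the extended continuous mapping theorem,
$$\limsup_n\|\Pi_k(q_n-h)\|_{L^2}\le\lim_n\|(q_n-h)(S_k)\|_{L^2}\le\varepsilon.$$
Let $S_k'=S_k-X_1/\sqrt k$. The function $x\mapsto\sqrt k\,\E[h(S_k'+x/\sqrt k)-h(S_k')]$ is bounded by a multiple of $\|x\|$, and it converges pointwise to $\E[\nabla h(N)]^\top x$. It therefore converges in $L^2(P)$, and so does its centered version $\Pi_kh$, to the same limit. Finally, $\E\nabla h(N)=\Gamma^{-1}\E[Nh(N)]$ is within $O(\varepsilon)$ of $\Gamma^{-1}\E[Nq(N)]=-Hu$. Letting $\varepsilon\to0$ completes the proof.
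\end{proof}

\end{document}
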